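\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sH}{\mathsf{H}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{A Short Proof of Recovery in Quantization-Aware Training:\\ The Basin Is a Metric Neighborhood of the River}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rounding a trained model can push its weights out of a low-loss basin. Li, Ma and Cui proved that quantization-aware training with the straight-through estimator brings the quantized weights back within an explicit number of steps. We give a simpler proof of their theorem. The key observation is that their basin, which is defined through a Euclidean projection and a weighted norm, is exactly a sublevel set of the weighted distance to the river. The theorem then follows from expanding one square and applying the triangle inequality. No derivative of the projection, descent lemma, or control of line segments is needed. The proof also allows larger stepsizes and gives a smaller entry-time bound, which is asymptotically exact on a two-dimensional example.
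\end{abstract}

\section{Introduction}

Storing a network's weights in a few bits makes inference cheaper, but it can cost accuracy. Post-training quantization (PTQ) rounds the weights once, after training. Quantization-aware training (QAT) with the straight-through estimator (STE) keeps updating full-precision weights, using gradients taken at their rounded values \cite{bengio,courbariaux}. Li, Ma and Cui \cite{LMC} explain how QAT can repair a failure of PTQ. In their model, a low-loss manifold $\cM$, the \emph{river}, is surrounded by a flat \emph{basin} $\cT$ and then by steep \emph{valley walls}. Their main theorem \cite[Theorem~1]{LMC} bounds the time at which the quantized iterate first enters the basin.

The technical work in their proof comes from a mismatch of norms. The basin is defined by $\|w-P_{\cM}(w)\|_{\sH}\le R$, where the projection $P_{\cM}$ is Euclidean and the norm is weighted by a matrix $\sH$. They treat the square of this quantity as a smooth function, compute its gradient, and apply the descent lemma. The function exists only near the river, so they also need a three-part induction to keep iterates and line segments inside its domain. Is this calculus necessary?

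We show that it is not. The model assumes that $\sH$ preserves the normal spaces of $\cM$, and this forces the two norms to select \emph{the same nearest point} throughout the basin. The quantity above is therefore the distance
\[
    D(w)=\inf_{\pi\in\cM}\|w-\pi\|_{\sH}.
\]
A distance is defined on all of $\R^d$, obeys the triangle inequality, and can be bounded from above by testing any one point of $\cM$. These three facts replace the calculus. The paper makes two contributions.
\begin{itemize}
    \item We prove the recovery theorem in full, for curved rivers and anisotropic metrics, from one short lemma and one recursion. The whole argument is in Appendix~\ref{app:proofs}.
    \item With no extra work, we remove the stepsize restriction $\eta\le\rho/G$ of \cite{LMC}, relax the other one by a factor $2(1+L_P)$, and lower the entry-time bound.
\end{itemize}

\subsection{Related Work}

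\paragraph{Analyses of STE.}
Earlier theory covers convex objectives \cite{li2017} and two-layer networks with quantized activations \cite{yin}. The landscape model and the recovery theorem are due to \cite{LMC}, whose proof is the only earlier one we know. We keep their plan of showing that the latent iterate drifts toward the river. We also keep their inner-product estimate, which is proved again as \eqref{eq:aim}. Our contribution is to identify their potential with a distance and to use this in place of their remaining steps.

\paragraph{Distance recursions.}
Comparing a new iterate with the point of a set nearest to the old iterate is a classical device for subgradient methods \cite{polyak}. Davis et al.\ \cite[Lemma~4.1]{DDMP} use it in a tube around a nonconvex solution set, and Dwork et al.\ \cite[Corollary~3]{dwork} state an entry-time bound of the same shape as ours for convex problems. Inequalities like \eqref{eq:aim} are known as proximal aiming conditions \cite{DDJ}. We claim no novelty for this device.

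\section{The Landscape Model}
\label{sec:model}

We work in the setting of \cite{LMC}. The river $\cM\subset\R^d$ is an embedded $C^{2,1}$ manifold with normal spaces $N_{\cM}(\pi)$. The matrix $\sH$ is symmetric positive definite, has largest and smallest eigenvalues $\lambda_1$ and $\lambda_d$, and satisfies $\sH N_{\cM}(\pi)\subseteq N_{\cM}(\pi)$ for all $\pi\in\cM$. The norm $\|x\|_{\sH}=\langle \sH x,x\rangle^{1/2}$ obeys
\[
    \sqrt{\lambda_d}\,\|x\|\le\|x\|_{\sH}\le\sqrt{\lambda_1}\,\|x\|,
    \qquad
    \|\sH x\|\ge\sqrt{\lambda_d}\,\|x\|_{\sH}.
\]

The set $U=\{w\mid\dist(w,\cM)<R_U\}$ is assumed to be a tubular neighborhood of $\cM$, with a well-defined, $L_P$-Lipschitz Euclidean nearest-point map $P_{\cM}:U\to\cM$. As usual, \emph{tubular} means that the normal discs of radius $R_U$ are the fibers of this map:
\begin{equation}\label{eq:tubular}
    P_{\cM}(\pi+\xi)=\pi
    \qquad\text{for }\pi\in\cM,\ \xi\in N_{\cM}(\pi),\ \|\xi\|<R_U.
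\end{equation}
(Appendix~\ref{app:tubular} checks that nothing depends on this convention.) The river is closed, since any point of its closure lies in $U$ and so has a nearest point in $\cM$ at distance zero.

Write $n(w)=w-P_{\cM}(w)$. This map is $(1+L_P)$-Lipschitz on $U$. The basin of radius $R>0$ is
\[
    \cT=\{w\in U\mid \|n(w)\|_{\sH}\le R\}.
\]

\begin{assumption}[Valley walls]\label{ass:wall}
The loss $f$ is differentiable on $U$, and for some $c_\perp>0$,
\[
    \langle \sH n(w),\nabla f(w)\rangle\ge c_\perp\|\sH n(w)\|
    \qquad\text{for all }w\in U\setminus\cT.
\]
\end{assumption}

This is the sharp-valley condition of \cite[Assumption~1]{LMC}. The other parts of that assumption play no role in the entry time, so we omit them. We will use the following example to compare bounds.

\begin{example}[A straight river with walls of unit slope]\label{ex:straight}
For $1<R<R_U$ and $(x,y)\in\R^2$, let
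\[
    f(x,y)=\int_0^{|y|}\min\bigl\{1,\max\{t-R+1,0\}\bigr\}\,dt .
\]
Take $\cM=\{y=0\}$ and $\sH=\mathbb I$, so that $L_P=1$ and $\cT=\{|y|\le R\}$. Then $\|\nabla f\|\le1$, and Assumption~\ref{ass:wall} holds with $c_\perp=1$.
\end{example}

\section{QAT Recovery under the Landscape Model}
\label{sec:recovery}

Given a quantizer $Q$, a stepsize $\eta>0$ and a pretrained point $w_0$, the STE iteration is
\[
    w_{k+1}=w_k-\eta\nabla f(Q(w_k)).
\]
Its entry time is $T=\inf\{k\ge0\mid Q(w_k)\in\cT\}$. The next assumption is \cite[Assumption~2]{LMC} without the requirement that $P_{\cM}$ be $C^{1,1}$.

\begin{assumption}[Compatibility]\label{ass:quant}
For some $\rho,G>0$:\\[0.05in]
(i) \textbf{(Rounding)} $\|Q(w)-w\|\le\rho$ on $U$.\\[0.05in]
(ii) \textbf{(Gradients)} $\|\nabla f(w)\|\le G$ on $U$.\\[0.05in]
(iii) \textbf{(Width)}
$\rho(1+L_P)\sqrt{\lambda_1}\max\Bigl\{\frac{G}{c_\perp}\sqrt{\frac{\lambda_1}{\lambda_d}},1\Bigr\}<R<\sqrt{\lambda_d}\,(R_U-\rho)$.
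\end{assumption}

Set
\[
    \gamma=c_\perp\sqrt{\lambda_d}\,R-\lambda_1(1+L_P)\rho G,
    \qquad
    d_0=\|w_0-P_{\cM}(w_0)\|_{\sH}.
\]
The lower bound on $R$ in (iii) says exactly that $\gamma>0$ and $R>\sqrt{\lambda_1}\,\rho(1+L_P)$.

\begin{theorem}[Entry time of STE]\label{thm:main}
Let Assumptions~\ref{ass:wall} and~\ref{ass:quant} hold, with $w_0\in\cT$ and $Q(w_0)\notin\cT$. If $0<\eta<2\gamma/(\lambda_1G^2)$, then
\begin{equation}\label{eq:new}
    T<1+\frac{d_0^2-\bigl(R-\sqrt{\lambda_1}\,\rho\bigr)^2}{\eta\,(2\gamma-\eta\lambda_1G^2)},
\end{equation}
and $w_0,\dots,w_T$ all lie in $\cT$.
\end{theorem}

The mechanism is as follows. While $Q(w_k)$ is outside the basin, each step lowers $D(w_k)^2$ by at least the denominator in \eqref{eq:new}. Rounding changes $D$ by at most $\sqrt{\lambda_1}\,\rho$, so the quantized iterate is inside once $D(w_k)\le R-\sqrt{\lambda_1}\,\rho$. Weakening the constants gives the original statement.

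\begin{corollary}[The recovery theorem of Li, Ma and Cui]\label{cor:LMC}
Let Assumptions~\ref{ass:wall} and~\ref{ass:quant} hold, with $w_0\in\cT$ and $Q(w_0)\notin\cT$. If $0<\eta\le\min\bigl\{\frac{\gamma}{\lambda_1(1+L_P)G^2},\frac{\rho}{G}\bigr\}$, then
\begin{equation}\label{eq:old}
    T\le1+\frac{\max\bigl\{d_0^2-\bigl(R-\sqrt{\lambda_1}\,\rho(1+L_P)\bigr)^2,\,0\bigr\}}{\eta\gamma}.
\end{equation}
\end{corollary}

\paragraph{Revisiting Example~\ref{ex:straight}: the new bound is asymptotically exact.}
Take an integer $N\ge3$, $R=N-1/N$, $R_U=N+1$ and $w_0=(0,R)$. Let $Q$ fix $x$ and round $y$ to a nearest integer. Assumption~\ref{ass:quant} holds with $\rho=1/2$ and $G=1$, and $\gamma=R-1$. The coordinate $y$ falls by $\eta$ per step until it passes $N-1/2$, so $\eta T\to1/2-1/N$ as $\eta\to0$. After multiplication by $\eta$, the bounds \eqref{eq:new} and \eqref{eq:old} tend to
\[
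    \frac{R-1/4}{2(R-1)}
    \qquad\text{and}\qquad
    \frac{2R-1}{R-1},
\]
respectively. As $N\to\infty$, the first tends to the true value $1/2$ and the second to $2$.

\begin{remark}
The loss estimates in \cite[Corollaries~1 and~2]{LMC} use two facts from the original proof: that $w_k\in\cT$ for $k\le T$, and that the segments from $w_k$ to $Q(w_k)$ and to $w_{k+1}$ lie in $U$. Theorem~\ref{thm:main} gives the first. Under their condition $\eta\le\rho/G$ the second follows, because every point within $\rho$ of $\cT$ lies in $U$ by Assumption~\ref{ass:quant}(iii).
\end{remark}

\section{Discussion}

The table lists the steps of the original proof that disappear once the potential is recognized as a distance.

\begin{center}
\small
\begin{tabular}{@{}p{0.50\linewidth}p{0.44\linewidth}@{}}
\toprule
Proof in \cite{LMC} & Present proof\\
\midrule
Differentiate $P_{\cM}$ to find the gradient of the potential, show that it is Lipschitz, and apply the descent lemma.
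& Identify the potential with $D$ (Lemma~\ref{lem:distance}) and expand a square.\\[0.5em]
Maintain three invariants that keep the iterates and two families of segments in $U$.
& No segments occur, since $D$ is defined on $\R^d$.\\[0.5em]
Compare $P_{\cM}(w_k)$ with $P_{\cM}(Q(w_k))$ a second time to detect entry.
& Use the triangle inequality for $D$.\\
\bottomrule
\end{tabular}
\end{center}

Each row accounts for one improvement in the statement. The first removes a factor $1+L_P$ from the stepsize, the second removes the condition $\eta\le\rho/G$, and the third removes a factor $1+L_P$ from the entry threshold.

\textbf{Limitations.}
Like the original, our theorem concerns the first entry and does not say that later quantized iterates stay in the basin. It relies on $\sH$ preserving the normal spaces, without which the two nearest points generally differ. We do not examine how well the model describes trained networks.

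\newpage
\appendix

\section{Proofs in Section~\ref{sec:recovery}}
\label{app:proofs}

Recall that $D(w)=\inf_{\pi\in\cM}\|w-\pi\|_{\sH}$ for $w\in\R^d$.

\begin{lemma}[The basin is a metric neighborhood]\label{lem:distance}
If $R<\sqrt{\lambda_d}\,R_U$, then $\cT=\{w\in\R^d\mid D(w)\le R\}$, and $D(w)=\|n(w)\|_{\sH}$ on this set.
\end{lemma}

\begin{proof}
If $w\in\cT$, then $D(w)\le\|n(w)\|_{\sH}\le R$. Conversely, suppose $D(w)\le R$. Since $\cM$ is closed, some $\pi\in\cM$ attains $D(w)$, and first-order optimality gives $\sH(w-\pi)\in N_{\cM}(\pi)$. The invertible matrix $\sH$ maps $N_{\cM}(\pi)$ into itself, hence onto itself, so $w-\pi\in N_{\cM}(\pi)$. Also $\|w-\pi\|\le R/\sqrt{\lambda_d}<R_U$. Thus $w\in U$, and $\pi=P_{\cM}(w)$ by \eqref{eq:tubular}. Hence $\|n(w)\|_{\sH}=D(w)\le R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\delta=\eta(2\gamma-\eta\lambda_1G^2)>0$.

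\medskip
\noindent\textbf{Step 1: Each update lowers $D^2$ by at least $\delta$.}
Suppose $w\in\cT$ and $q=Q(w)\notin\cT$. Then $q\in U$, because $\dist(q,\cM)\le\rho+R/\sqrt{\lambda_d}<R_U$. Let $g=\nabla f(q)$. We have $\|\sH n(q)\|\ge\sqrt{\lambda_d}\,R$ and $\|n(q)-n(w)\|\le(1+L_P)\rho$, so Assumption~\ref{ass:wall} gives
\begin{equation}\label{eq:aim}
    \langle\sH n(w),g\rangle
    \ge c_\perp\|\sH n(q)\|-\lambda_1\|n(q)-n(w)\|\,G
    \ge\gamma.
\end{equation}
Now test the infimum defining $D(w-\eta g)$ at the point $P_{\cM}(w)$:
\begin{equation}\label{eq:step}
    D(w-\eta g)^2
    \le\|n(w)-\eta g\|_{\sH}^2
    =D(w)^2-2\eta\langle\sH n(w),g\rangle+\eta^2\|g\|_{\sH}^2
    \le D(w)^2-\delta.
\end{equation}
The equality uses Lemma~\ref{lem:distance}. By the same lemma, \eqref{eq:step} implies $w-\eta g\in\cT$.

\medskip
\noindent\textbf{Step 2: Counting the updates.}
Repeating Step~1 gives $w_k\in\cT$ and $D(w_k)^2\le d_0^2-k\delta$ for every integer $0\le k\le T$. For $k<T$, Lemma~\ref{lem:distance} and the triangle inequality give $R<D(Q(w_k))\le D(w_k)+\sqrt{\lambda_1}\,\rho$. Since $R>\sqrt{\lambda_1}\,\rho$,
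\[
    \bigl(R-\sqrt{\lambda_1}\,\rho\bigr)^2<D(w_k)^2\le d_0^2-k\delta
    \qquad(0\le k<T).
\]
So $T$ is finite, and taking $k=T-1$ yields \eqref{eq:new}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:LMC}]
Here $\eta\lambda_1G^2\le\gamma$, so Theorem~\ref{thm:main} applies and the denominator in \eqref{eq:new} is at least $\eta\gamma$. The numerator is at most the one in \eqref{eq:old}, because $0<R-\sqrt{\lambda_1}\,\rho(1+L_P)\le R-\sqrt{\lambda_1}\,\rho$.
\end{proof}

\section{A Note on Tubular Neighborhoods}
\label{app:tubular}

This appendix is not needed under the usual definition of a tubular neighborhood. If the term is read as asking only for a well-defined Lipschitz projection on $U$, then \eqref{eq:tubular} still holds. This is classical (see \cite[Theorem~4.8]{federer} and \cite[Proposition~2]{LS}), and the Lipschitz hypothesis allows a direct check.

With $\pi$ and $\xi$ as in \eqref{eq:tubular}, put $x_t=\pi+t\xi$ and $p_t=P_{\cM}(x_t)$ for $0<t\le1$. From $\|x_t-p_t\|\le\|x_t-\pi\|$ we get $\|p_t-\pi\|^2\le2t\langle\xi,p_t-\pi\rangle$. As $t\to0$, the right side is $O(t\|p_t-\pi\|^2)$, because $\cM$ is $C^2$ and $\xi$ is normal. So $p_t=\pi$ for small $t$.

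Next fix $s\in(0,1)$ with $(1-s)L_P<1$. The point $sx_t+(1-s)p_t$ lies between $x_t$ and its nearest point, so it projects to $p_t$. It differs from $x_{st}$ by $(1-s)(p_t-\pi)$, whence $\|p_t-p_{st}\|\le(1-s)L_P\|p_t-\pi\|$. Thus $p_{st}=\pi$ forces $p_t=\pi$, and finitely many applications give $p_1=\pi$.

\end{document}
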